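\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bw}{\bm{w}}
\newcommand{\Filter}{\mathrm{Filter}}

\title{A Short Proof of Optimal Batched Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit batched best arm identification, in which a learner must find the best of $n$ arms with probability $1-\delta$ using few pulls and few rounds of feedback. Jin, Yang, Tang, Xiao and Xu showed that one algorithm can be sample-optimal with three expected batches as $\delta\to0$, while having near-optimal expected sample and batch complexity for fixed $\delta$. We give a short proof of this theorem. It consists of three lemmas, and its only concentration tools are the fixed-sample Chernoff and Hoeffding bounds. The saving comes from two changes to the algorithm. We replace the likelihood ratio stopping rule by $n$ independent threshold comparisons. We also replace the procedure that checks whether the best arm was eliminated by uniform sampling, run $\lceil\log_4n\rceil$ rounds behind the elimination. The proof gives slightly more than the original statement: the expected number of batches tends to two, and correctness holds for every $\delta$ in every one-parameter exponential family.
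\end{abstract}

\section{Introduction}

In best arm identification (BAI) with fixed confidence, a learner draws independent rewards from $n\ge2$ arms and must name the arm of largest mean with probability at least $1-\delta$. We label the unknown means so that $\mu_1>\mu_2\ge\dots\ge\mu_n$, and write $\Delta_i=\mu_1-\mu_i$. In the batched version of the problem, pulls are ordered in groups, and rewards are seen only when a group is complete. An algorithm is judged by its number of pulls $N_\delta$ and its number of batches $B_\delta$.

Suppose the rewards come from a one-parameter exponential family, and let $d(x,y)$ be the Kullback--Leibler divergence between its members with means $x$ and $y$. Garivier and Kaufmann \cite{GK16} proved that every correct algorithm has $\liminf_{\delta\to0}\EE[N_\delta]/\log(1/\delta)\ge T^*(\bmu)$, where
\begin{equation}\label{eq:Tstar}
T^*(\bmu)^{-1}=\sup_{\bw\in\cP_n}\ \inf_{\blam\in\operatorname{Alt}(\bmu)}\ \sum_{i=1}^n w_i\,d(\mu_i,\lambda_i).
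\end{equation}
Here $\cP_n$ is the probability simplex, and $\operatorname{Alt}(\bmu)$ is the set of instances whose best arm is not arm $1$. Their matching algorithm adapts after every pull. The main theorem of Jin et al.\ \cite{JYTXX24} says that far less adaptivity is enough. It has two parts.
\begin{enumerate}
\item[(A)] For $\alpha>1$ arbitrarily close to $1$, there is an algorithm with $\limsup_{\delta\to0}\EE[N_\delta]/\log(1/\delta)\le\alpha T^*(\bmu)$ and $\EE[B_\delta]\le3+o(1)$ on every instance. For small $\delta$, it errs with probability at most $\delta$ and satisfies $\PP(B_\delta>3)\le1/\log^2(1/\delta)$.
\item[(B)] If the rewards also lie in $[0,1]$, there is an algorithm with the same asymptotic complexities which, for every fixed $\delta\in(0,1)$, errs with probability at most $\delta$ and has
\[
\EE[N_\delta]=O\Big(\sum_{i>1}\Delta_i^{-2}\log\big(n\log\Delta_i^{-1}\big)\Big),\qquad \EE[B_\delta]=O\big(\log\Delta_2^{-1}\big).
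\]
\end{enumerate}
The expectations in (B) are unconditional, so they include the runs that go wrong.

Jin et al.\ prove (A) with an algorithm called Tri-BBAI. Its analysis needs a time-uniform deviation inequality for Chernoff's stopping rule, a maximal inequality, continuity of the optimal allocation, and a case analysis of the stopping statistic. They prove (B) with Opt-BBAI, which resamples eliminated arms on a data-dependent schedule and takes six further lemmas to analyze. We ask:
\begin{center}
\emph{Can both parts be proved from fixed-sample tail bounds alone?}
\end{center}
We show that they can, by constructing a simpler algorithm. Our \textbf{contributions} are the following.
\begin{itemize}
\item We verify a candidate arm by comparing each arm's fresh empirical mean with a threshold fixed in advance. The chance of accepting a wrong candidate is at most a product of $n$ Chernoff bounds, and the exponent of that product is the objective in \eqref{eq:Tstar}. This gives (A) with $\alpha=1$ and two batches (Theorems \ref{thm:sample}--\ref{thm:batch}).
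\item We control failed runs of successive elimination by running uniform sampling beside it. A failed run then costs only $\operatorname{poly}(n)$ times too much in expectation. A failure probability of $1/\operatorname{poly}(n)$ cancels this factor, and the $\log n$ already present in (B) pays for it. This gives (B) (Theorem \ref{thm:finite}).
\end{itemize}
Table \ref{tab:compare} compares the two proofs. Ours is given in full in Appendices \ref{app:asym}--\ref{app:lemmas} and uses no result from the bandit literature. As a supplement, Appendix \ref{app:tri} shows that the same argument also yields the complexity bounds for Tri-BBAI itself.

\begin{table}[t]
\centering\small
\caption{Ingredients and conclusions of the two proofs.}\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
& Jin et al.\ \cite{JYTXX24} & This paper\\
\midrule
The test is rarely wrong & time-uniform bound of \cite{GK16} & product of Chernoff bounds\\
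The test usually accepts & maximal inequality, case analysis & triangle inequality\\
Continuity needed & $T^*$ and the optimal allocation & $T^*$ only (proved here)\\
Elimination stage & adaptive resampling, six lemmas & fixed schedule, one lemma\\
\midrule
$\EE[B_\delta]$ as $\delta\to0$ & $3+o(1)$ & $2+o(1)$\\
$\EE[B_\delta]$, rewards in $[0,1]$ & $O(\log\Delta_2^{-1})$ for fixed $\delta$ & $\le\log_2\Delta_2^{-1}+5$ for all $\delta$\\
Correctness, unbounded rewards & small $\delta$ & all $\delta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

The closest work is that of Jin et al.\ \cite{JYTXX24}, which contains the only proof of (A) and (B) together that we know of. We keep their overall plan: a small uniform batch, an allocation computed from pessimistically shifted means, a cap on that allocation, and elimination as a fallback. The sizes of the first batch, the shift and the cap are also theirs. Tuynman and Degenne \cite{TD25} later gave a batched algorithm for general pure exploration with sub-Gaussian rewards. It uses a time-uniform likelihood ratio test, and its sample bound contains a term of order $nT^*\log T^*$, so it does not give (B). Jin, Zhang and Zhou \cite{JZZ25} obtained instance-sensitive batch bounds that hold with probability $1-\delta$.

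Designing an experiment from a small preliminary sample goes back at least to Kiefer and Sacks \cite{KS63}, and Lorden \cite{L83} studied efficient tests with few stages. Lalitha and Javidi \cite{LJ16} showed that a fixed-sample test with a rarely used continuation can attain sequential error exponents, which is the principle behind our Stage II. In bandits, Karnin \cite{K16} developed the approach of finding a candidate first and verifying it afterwards. Recently, Huang, Hou and Tan \cite{HHT26} used uniform screening followed by an independent, optimally allocated confirmation batch for Bayesian BAI with abstention. We therefore claim no novelty for confirmation on fresh samples as such.

Successive elimination is due to Even-Dar et al.\ \cite{EMM02}, and its batched form appears in Hillel et al.\ \cite{HKKLS13}. Balagopalan et al.\ \cite{BNZJ25} proved that it can run forever, and pointed out that uniform sampling has a light-tailed stopping time. Chen and Li \cite{CL15} obtained unconditional sample bounds by simulating many copies of an algorithm at different speeds. Those results concern pulls rather than batches. Our Stage III takes from \cite{CL15} the idea of a slower parallel process. What we add is that one uniform process with a fixed lag controls both pulls and batches.

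\section{Achieving Asymptotic Optimality with Two Batches}\label{sec:asym}

\subsection{Reward Distribution}\label{sec:model}

As in \cite{GK16,JYTXX24}, the rewards belong to a known family with densities $e^{\theta x-\psi(\theta)}$ with respect to a nondegenerate measure, where $\theta$ ranges over an open interval. The mean $\psi'(\theta)$ is strictly increasing and ranges over an open interval $I$. The variance $V(u)$ of the member with mean $u$ is positive and continuous, and
\[
d(x,y)=\int_x^y\frac{u-x}{V(u)}\,\mathrm{d}u .
\]
So $d$ is continuous on $I^2$, and it increases as either argument moves away from the other. On a compact interval $K\subset I$ we have $d(x,y)\ge(x-y)^2/(2V_K)$, where $V_K=\max_KV$. If $\bar X$ is the average of $s$ independent rewards with mean $\mu$, the Chernoff bound states that for $x\in I$,
\begin{equation}\label{eq:chernoff}
\PP(\bar X\ge x)\le e^{-s\,d(x,\mu)}\ \text{ if }x\ge\mu,\qquad
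\PP(\bar X\le x)\le e^{-s\,d(x,\mu)}\ \text{ if }x\le\mu .
\end{equation}

Our last stage needs bounded rewards. Let $\phi(x)=x$ if the family is supported in $[0,1]$, and $\phi(x)=1/(1+e^{-x})$ otherwise. Since $\phi$ is strictly increasing,
$\frac{\mathrm d}{\mathrm d\theta}\EE_\theta[\phi(X)]=\operatorname{Cov}_\theta(X,\phi(X))>0$.
Hence the transformed rewards $\phi(X)$ lie in $[0,1]$, and arm $1$ is still their unique best arm.

\subsection{The Proposed Two-Batch Algorithm}

For an arm $a$ and a vector $\bb\in I^n$, define
\begin{equation}\label{eq:gamma}
A_a=\Big\{\blam\in I^n:\lambda_a\le\max_{j\ne a}\lambda_j\Big\},\qquad
\Gamma_a(\bb)=\max_{\bw\in\cP_n}\ \inf_{\blam\in A_a}\ \sum_{i=1}^nw_i\,d(b_i,\lambda_i).
\end{equation}
The maximum is attained because an infimum of linear functions is upper semicontinuous. The set $A_1$ is the closure of $\operatorname{Alt}(\bmu)$ in $I^n$, so $\Gamma_1(\bmu)=1/T^*(\bmu)$. Algorithm \ref{alg:main} uses the parameters
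\[
L=\log(3/\delta),\qquad L_1=\lceil\sqrt L\,\rceil,\qquad \epsilon=1/\log L .
\]
Every empirical mean is computed from its own fresh samples, and ties are broken by index.

\begin{algorithm}[ht]
\caption{Estimate, confirm, and fall back}\label{alg:main}
\DontPrintSemicolon
\tcp{Stage I: Initial exploration}
Pull each arm $i$ for $L_1$ times, and let $x_i$ be its empirical mean\;
Let $a\gets\arg\max_ix_i$, \ $b_a\gets x_a-\epsilon$, \ and $b_j\gets x_j+\epsilon$ for $j\ne a$\;
\tcp{Stage II: Threshold test}
\If{$\bb\in I^n$ and $\Gamma_a(\bb)\ge\epsilon$}{
Let $\bw$ attain the maximum in \eqref{eq:gamma}\;
Pull each arm $i$ for $T_i=L_1+\lfloor Lw_i/\Gamma_a(\bb)\rfloor$ times, and let $y_i$ be its empirical mean\;
\lIf{$y_a\ge b_a$ and $y_j\le b_j$ for all $j\ne a$}{\Return $a$}
}
\tcp{Stage III: Elimination}
\Return the output of Algorithm \ref{alg:elim} run on the rewards $\phi(X)$\;
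\end{algorithm}

\paragraph{Stage I: Initial exploration.} The first batch selects a candidate $a$ and one threshold $b_i$ per arm.

\textbf{Purpose.} The shift $\epsilon$ is much larger than the sampling error, so fresh means will almost always fall on the predicted sides of the thresholds. It also tends to zero, so planning for $\bb$ costs asymptotically the same as planning for $\bmu$.

\paragraph{Stage II: Threshold test.} The second batch follows the optimal allocation for $\bb$. The candidate is accepted if all $n$ predictions come true.

\textbf{Purpose.} The inequality $T_i\ge Lw_i/\Gamma_a(\bb)$ makes a wrong acceptance unlikely, and $T_i\ge L_1$ makes $y_i$ as reliable as $x_i$. The entry condition caps the cost: on every run,
\begin{equation}\label{eq:cap}
\text{Stages I and II use at most two batches and at most }2nL_1+L\log L\text{ pulls.}
\end{equation}

\paragraph{Stage III: Elimination.} If no arm was accepted, we start again with the procedure of Section \ref{sec:finite}.

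\textbf{Purpose.} This stage provides the guarantees for fixed $\delta$. As $\delta\to0$, it is reached too rarely to affect the leading terms.

\subsection{Theoretical Guarantees}

The following three theorems hold for every instance $\bmu\in I^n$ with a unique best arm. Together they imply (A).

\begin{theorem}[Asymptotic Sample Complexity]\label{thm:sample}
Algorithm \ref{alg:main} satisfies
\[
\limsup_{\delta\to0}\frac{\EE[N_\delta]}{\log(1/\delta)}\le T^*(\bmu).
\]
\end{theorem}

\begin{theorem}[Correctness]\label{thm:correct}
For every $\delta\in(0,1)$, Algorithm \ref{alg:main} stops almost surely, and it returns arm $1$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Asymptotic Batch Complexity]\label{thm:batch}
As $\delta\to0$, Algorithm \ref{alg:main} satisfies $\EE[B_\delta]\to2$ and $\PP(B_\delta>2)=o\big(1/\log^2(1/\delta)\big)$.
\end{theorem}

\section{Best of Both Worlds: Guarantees for Every Confidence Level}\label{sec:finite}

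We now describe Stage III, whose rewards lie in $[0,1]$. Set
\[
p=\frac{\delta}{2n^3},\qquad k=\lceil\log_4n\rceil,\qquad m_s=2\cdot4^s\Big\lceil\log\frac{8ns^2}{p}\Big\rceil\quad(s\ge1).
\]
There is a single subroutine. The call $\Filter(S,s)$ pulls each arm of $S$ for $m_s$ times, and outputs the arms whose empirical mean is at least the largest one minus $2^{-s}$. We call $s$ the \emph{level} of the call.

\begin{algorithm}[ht]
\caption{Elimination with lagged uniform sampling}\label{alg:elim}
\DontPrintSemicolon
$S_0\gets[n]$\;
\For{$r=1,2,\dots$ (one batch per iteration)}{
$S_r\gets\Filter(S_{r-1},r)$\;
$U_r\gets\Filter([n],r-k)$ if $r>k$, and $U_r\gets[n]$ otherwise\;
\lIf{$S_r$ or $U_r$ consists of one arm}{\Return that arm, preferring $S_r$}
}
\end{algorithm}

\paragraph{Successive elimination.} The sets $S_r$ follow the usual elimination scheme.

\textbf{Purpose.} They solve the problem on typical runs. They are not enough alone: as noted in \cite{JYTXX24}, if arm $1$ is dropped and $\mu_2=\mu_3$, the scheme may never end.

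\paragraph{Lagged uniform sampling.} Each $U_r$ is computed from all $n$ arms, at a level that is lower by $k$.

\textbf{Purpose.} The lag makes this call no more expensive than one extra active arm. The call also ignores all earlier decisions, so it ends a failed run about $k$ batches after a successful run would have ended.

\medskip
To state the result, let
\[
H_\delta=\sum_{i>1}\frac1{\Delta_i^2}\log\Big(\frac n\delta\log\frac e{\Delta_i}\Big).
\]

\begin{theorem}[Finite-Confidence Complexity]\label{thm:finite}
There is a universal constant $C$ such that, for rewards in $[0,1]$ and every $\delta\in(0,1)$, Algorithm \ref{alg:main} satisfies
\[
\EE[N_\delta]\le CH_\delta+L\log L,\qquad \EE[B_\delta]\le\log_2(1/\Delta_2)+5 .
\]
\end{theorem}

Together with Section \ref{sec:asym}, this proves (B), with the usual convention that logarithms inside $O(\cdot)$ are at least $1$. The dependence of the sample bound on $\delta$, including the term $L\log L$, is the same as in the proof in \cite{JYTXX24}.

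\section{Conclusion, Limitations, and Future Work}

The asymptotic and finite-confidence guarantees of Jin et al.\ all hold for one algorithm that can be analyzed with fixed-sample tail bounds.

Part of the simplification lies in the algorithm: we replace the checking procedure of Opt-BBAI and make no claim about that procedure. Our algorithm also discards samples between stages, and its $o(1)$ terms decay slowly. We have not tested it numerically. It would be interesting to remove the $\log n$ from $H_\delta$ while keeping the bounds unconditional, since our treatment of failed runs relies on that term.

\appendix

\section{Proof of Theorems in Section \ref{sec:asym}}\label{app:asym}

We use three lemmas, which are proved in Appendix \ref{app:lemmas}. Fix a compact interval $K\subset I$ that contains every $\mu_i$ in its interior.

\begin{lemma}\label{lem:test}
The probability that Stage II returns an arm other than arm $1$ is at most $e^{-L}=\delta/3$.
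\end{lemma}

\begin{lemma}\label{lem:cont}
The function $\Gamma_1$ is continuous at $\bmu$, and $\Gamma_1(\bmu)>0$.
\end{lemma}

\begin{lemma}\label{lem:elim}
For any reward distributions on $[0,1]$ with a unique best arm, Algorithm \ref{alg:elim} errs with probability at most $p$. In expectation it uses at most $\log_2(1/\Delta_2)+3$ batches and at most $C'H_\delta$ pulls, where $C'$ is a universal constant.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:correct}]
The map $\phi$ preserves the best arm, so Lemma \ref{lem:elim} applies to Stage III. That stage has a finite expected number of batches, so it stops almost surely. By Lemmas \ref{lem:test} and \ref{lem:elim}, the error probability is at most $\delta/3+p\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:sample} and \ref{thm:batch}]
Fix $\bmu$ and let $\delta\to0$, so that $\epsilon\to0$ and $L/\log(1/\delta)\to1$. Let $\cE$ be the event that every empirical mean computed in Stages I and II is within $\epsilon/2$ of its true mean. There are at most $2n$ such means. Given the past, each averages a fixed number of fresh rewards, and that number is at least $L_1$. For small $\delta$ we have $\mu_i\pm\epsilon/2\in K$, so \eqref{eq:chernoff} gives
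\[
\PP(\cE^c)\le4n\exp\Big(-\frac{L_1\epsilon^2}{8V_K}\Big)=o(L^{-2}).
\]

Suppose $\cE$ holds and $\delta$ is small. Then $a=1$ and $\|\bb-\bmu\|_\infty\le3\epsilon/2$. So $\bb\in I^n$, and Lemma \ref{lem:cont} gives $\Gamma_1(\bb)=1/T^*(\bmu)+o(1)\ge\epsilon$ uniformly on $\cE$. Stage II is therefore run. It accepts, because $|y_i-x_i|\le\epsilon$ for every $i$. The algorithm thus stops after two batches and at most $2nL_1+L/\Gamma_1(\bb)=(T^*(\bmu)+o(1))L$ pulls.

Stage III uses fresh samples. By \eqref{eq:cap} and Lemma \ref{lem:elim}, applied with the gaps of the transformed rewards, the expected cost given $\cE^c$ is $O(L\log L)$ pulls and $O(1)$ batches. After multiplication by $\PP(\cE^c)$, both are $o(1)$. Hence $\EE[N_\delta]\le(T^*(\bmu)+o(1))L$ and $\EE[B_\delta]=2+o(1)$. Finally, $\PP(B_\delta>2)\le\PP(\cE^c)$ for small $\delta$.
\end{proof}

\section{Proof of the Theorem in Section \ref{sec:finite}}\label{app:finite}

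\begin{proof}[Proof of Theorem \ref{thm:finite}]
Here $\phi$ is the identity. Add the bounds in \eqref{eq:cap} and Lemma \ref{lem:elim}, and use $2nL_1\le4nL\le16(n-1)\log(2/\delta)\le16H_\delta$.
\end{proof}

\section{Proof of Supporting Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Condition on Stage I, and suppose that $a\ne1$ and that Stage II is run. Define
\[
\lambda_a=\min\{\mu_a,b_a\},\qquad \lambda_j=\max\{\mu_j,b_j\}\quad(j\ne a).
\]
Then $\lambda_a\le\mu_a<\mu_1\le\lambda_1$, so $\blam\in A_a$. Arm $i$ passes its comparison with probability at most $e^{-T_id(b_i,\lambda_i)}$. Indeed, this bound equals $1$ if $\lambda_i=b_i$, and otherwise $\lambda_i=\mu_i$ and it is \eqref{eq:chernoff}. The $n$ comparisons are independent, so all of them pass with probability at most
\[
\exp\Big(-\sum_iT_i\,d(b_i,\lambda_i)\Big)\le\exp\Big(-\frac L{\Gamma_a(\bb)}\sum_iw_i\,d(b_i,\lambda_i)\Big)\le e^{-L}.
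\]
The last step holds because $\bw$ attains the maximum in \eqref{eq:gamma} and $\blam\in A_a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
Let $\bb\in K^n$. Projecting every $\lambda_i$ onto $K$ keeps $\blam$ in $A_1$ and does not increase $d(b_i,\lambda_i)$. So the infimum in \eqref{eq:gamma} may be taken over the compact set $A_1\cap K^n$. This set does not contain $\bmu$, so uniform weights show that $\Gamma_1(\bmu)>0$. Moreover,
\[
|\Gamma_1(\bb)-\Gamma_1(\bmu)|\le\max_i\max_{u\in K}|d(b_i,u)-d(\mu_i,u)|,
\]
which tends to $0$ as $\bb\to\bmu$ because $d$ is uniformly continuous on $K^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:elim}]
Let $R$ be the number of batches. For $i>1$, let $r_i=\lfloor\log_2(1/\Delta_i)\rfloor+2$, the least integer $s$ with $2^{1-s}<\Delta_i$. The largest of these is $r_2$. Put $\bar r=r_2+k$.

\textbf{Correctness.} Say that a call at level $s$ is \emph{accurate} if all its empirical means are within $2^{-s-1}$ of the true means. By Hoeffding's inequality, given the past, it is inaccurate with probability at most $2n\exp(-2m_s4^{-s-1})\le p/(4s^2)$. In an accurate call, each difference of two empirical means is off by at most $2^{-s}$. Therefore
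\begin{equation}\label{eq:filter}
\text{an accurate call $\Filter(S,s)$ with $1\in S$ keeps arm $1$ and drops every $i>1$ with $r_i\le s$.}
\end{equation}
Let $\cG$ be the event that all calls made are accurate. There are at most two calls per level, so $\PP(\cG^c)\le\sum_{s\ge1}p/(2s^2)\le p$. On $\cG$, \eqref{eq:filter} shows that all the sets $S_r$ and $U_r$ contain arm $1$, and that $R\le r_2$. So arm $1$ is returned.

\textbf{Batch complexity.} In any batch $r\ge\bar r$, an accurate call $\Filter([n],r-k)$ outputs $\{1\}$ and ends the run, whatever happened earlier. Reaching batch $\bar r+j$ thus requires $j$ inaccurate calls of this kind in a row. Writing $q_r=\PP(\cG^c\cap\{R\ge r\})$, we get
\begin{equation}\label{eq:tail}
q_r\le p\quad\text{for all }r,\qquad q_{\bar r+j}\le p^j\quad\text{for }j\ge1 .
\end{equation}
Since $p\le1/16$ and $kp\le np\le1/8$,
\[
\EE[R]\le r_2+\sum_{r>r_2}q_r\le r_2+kp+\frac p{1-p}\le r_2+1\le\log_2(1/\Delta_2)+3 .
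\]

\textbf{Sample complexity.} From the definition, $4m_s\le m_{s+1}\le8m_s$. In particular $\sum_{r\le s}m_r\le\frac43m_s$, and $nm_{r-k}\le m_r$ for $r>k$. So batch $r$ uses at most $(|S_{r-1}|+1)m_r$ pulls.

If batch $r$ is run, then $|S_{r-1}|\ge2$, and so $|S_{r-1}|+1\le3|S_{r-1}\setminus\{1\}|$. On $\cG$, an arm $i>1$ lies in $S_{r-1}$ only if $r\le r_i$. The number of pulls on $\cG$ is therefore at most
\[
3\sum_{i>1}\sum_{r\le r_i}m_r\le4\sum_{i>1}m_{r_i}.
\]
By \eqref{eq:tail} and $8p\le1/2$, the event $\cG^c$ contributes to the expectation at most
\[
(n+1)\sum_{r\ge1}m_rq_r\le\frac{3n}2\,m_{\bar r}\Big(\frac{4p}3+\sum_{j\ge1}(8p)^j\Big)\le26\,np\,m_{\bar r}\le104\,m_{r_2}.
\]
The last step uses $m_{\bar r}\le8^km_{r_2}\le8n^{3/2}m_{r_2}$ and $p\le1/(2n^3)$. The expected number of pulls is thus at most $108\sum_{i>1}m_{r_i}$. This is at most $C'H_\delta$, because $4^{r_i}\le16/\Delta_i^2$ and $r_i\le2\log(e/\Delta_i)$.
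\end{proof}

This completes the proof of (A) and (B).

\section{Supplement: The Complexity of Tri-BBAI}\label{app:tri}

Nothing above depends on this appendix. It shows that the clipping step in the proof of Lemma \ref{lem:test} also replaces the case analysis used in \cite{JYTXX24} for Tri-BBAI.

We first recall that algorithm. Here $L=\log(1/\delta)$, the parameters $L_1$ and $\epsilon$ are defined from $L$ as before, and $\alpha>1$ is fixed. Tri-BBAI pulls each arm $L_1$ times and then runs a loop of at most $L$ batches. In each one it forms $\bb$ from the running means as in our Stage I, and brings the count of arm $i$ up to $\min\{\alpha Lw_i^*(\bb)T^*(\bb),\,L\log L/n\}$, rounded up. Here $\bw^*$ is the maximizer in \eqref{eq:Tstar}. The loop ends once two consecutive allocations are within $n^{-1/2}$ in every coordinate.

Let $y_i$, $T_i$ and $a$ be the running means, the counts and the leader at that point, and let $\tau=\sum_iT_i$. Let $y_{aj}$ be the pooled mean of arms $a$ and $j$. Tri-BBAI stops if
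\[
Z:=\min_{j\ne a}\big[T_ad(y_a,y_{aj})+T_jd(y_j,y_{aj})\big]\ \ge\ \beta:=\log\big(2\log(2/\delta)\,\tau^\alpha/\delta\big).
\]
Otherwise it stops after one more batch, which brings every count up to $\lceil L^2\rceil$. Because the exit rule of the loop refers to $\bw^*$, we use one outside fact: $\bw^*$ is continuous at every instance with a unique best arm \cite[Proposition 6]{GK16}.

\begin{proposition}[Jin et al.\ \cite{JYTXX24}]
As $\delta\to0$, Tri-BBAI satisfies $\EE[N_\delta]\le(\alpha T^*(\bmu)+o(1))L$, $\EE[B_\delta]\le3+o(1)$ and $\PP(B_\delta>3)=o(L^{-2})$.
\end{proposition}

\begin{proof}
Let $\cE$ be the event that, for all $i$ and all $s\ge L_1$, the average of the first $s$ rewards of arm $i$ is within $\epsilon/2$ of $\mu_i$. By \eqref{eq:chernoff}, for small $\delta$,
\[
\PP(\cE^c)\le2n\sum_{s\ge L_1}e^{-s\epsilon^2/(8V_K)}=o(L^{-2}).
\]
Every run uses $O(L^2)$ pulls and $O(L)$ batches, so $\cE^c$ contributes $o(1)$ to both expectations.

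Suppose $\cE$ holds and $\delta$ is small. The leader is always arm $1$, and every $\bb$ is within $3\epsilon/2$ of $\bmu$. By Lemma \ref{lem:cont} and the continuity of $\bw^*$, the cap is inactive, the loop ends within two batches, and $\tau\le(\alpha T^*(\bmu)+o(1))L$.

It remains to check that $Z\ge\beta$. The last $\bb$ satisfies $y_1\ge b_1$ and $y_j\le b_j$ for $j>1$. Each bracket in $Z$ equals $\sum_iT_id(y_i,\lambda_i)$ for some $\blam\in A_1$: take $\lambda_1=\lambda_j=y_{1j}$, and $\lambda_i=y_i$ for the other arms. Put $\lambda_1'=\min\{\lambda_1,b_1\}$ and $\lambda_i'=\max\{\lambda_i,b_i\}$ for $i>1$, so that $\blam'\in A_1$. For each $i$, either $\lambda_i'=b_i$, or $\lambda_i'=\lambda_i$ and $b_i$ lies between $y_i$ and $\lambda_i$. In both cases $d(y_i,\lambda_i)\ge d(b_i,\lambda_i')$. Hence
\[
\sum_iT_id(y_i,\lambda_i)\ge\alpha L\,T^*(\bb)\sum_iw_i^*(\bb)\,d(b_i,\lambda_i')\ge\alpha L .
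\]
So $Z\ge\alpha L$, which exceeds $\beta=L+O(\log L)$ for small $\delta$.
\end{proof}

\end{document}
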